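# Deterministic Summaries of Insertion-Only Streams Are Samples, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stream that cannot be stored is usually replaced by a random sample or by a data structure built for one task. The sample gives unbiased estimates for any subset chosen later. The dedicated structure is more accurate on its own task, and is often correct with certainty. Structure-aware sampling tries to obtain both benefits, with constructions that depend on the queries being sums over ranges.

We show that both benefits can be had for any task that has a deterministic summary. Take any deterministic insertion-only algorithm with $S$ bits of memory, and any data with integer weights totalling at most $N$. There is an unbiased weighted sample of $(S+k)\,\mathrm{polylog}\,N$ keys that the algorithm cannot tell from the data: in every outcome, some ordering of the sample and some ordering of the data lead to the same memory state. On every subset, the sample obeys the Chernoff bounds of a VarOpt sample of size $k$. The task need not be linear, and the algorithm need not be mergeable or independent of arrival order.

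We also obtain a one-pass sampler. Suppose the algorithm estimates a function within $\varepsilon$ on all streams of weight at most $N$, repeated keys included. Then one can maintain a sample with the same size and subset guarantees on which the function is always within $O(\varepsilon\log N)$ of its true value. The results concern space; we do not bound computation.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; F.1.1 [Models of Computation]

**General Terms:** Algorithms, Theory

**Keywords:** Structure-aware sampling, Deterministic streaming, Coresets, Unaggregated streams

## 1. INTRODUCTION

A network operator who summarizes traffic faces two kinds of question. Some are known in advance, such as the volume under each address prefix, and there are compact deterministic structures for these, for example the Q-digest [23]. Others arise only after an incident. For those the operator keeps a weighted sample [8], which contains real records and estimates the weight of any subset without bias.

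Cohen, Cormode and Duffield [6, 7] proposed that one sample should serve both purposes. Their stream sampler [6] moves weight between keys that are close in an order or hierarchy. They proved tail bounds for arbitrary subsets, gave experimental evidence of accuracy on ranges, and left streams with repeated keys open. Behind their proposal is a general question. *Can a dedicated summary do anything that a well-chosen sample of similar size cannot?*

For range sums, much is known. Low-discrepancy samples can be maintained over streams [1, 16, 17], and discrepancy methods can be combined with concentration for arbitrary sums [2, 14]. For planar rectangles, Wei and Yi [25] relate the space of arbitrary summaries to discrepancy. If a summary is a linear map, Carathéodory-type arguments give a sparse data set with the same image [9, 10]. All of these arguments use additivity. A general streaming algorithm has none: its answer can be a nonlinear function of the data, and its state can depend on the arrival order.

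For streams with deletions there is a general structure theorem. Ganguly [12] and Li, Nguyen and Woodruff [18] showed that algorithms which are correct on sufficiently long such streams can be replaced by linear sketches (see [15] for the limits of this reduction). Their proofs depend on cancelling updates. We prove a counterpart for deterministic insertion-only algorithms, in which weighted samples take the place of linear sketches. We know of no earlier result of this kind for arbitrary tasks, even without the requirement of unbiasedness.

**Example 1.** *Let the data be the keys $1,2,3,4$ with unit weights, and let the algorithm store the number of arrivals and the sum of their keys. The streams $1,1,4,4$ and $2,2,3,3$ give the same state as the data. A fair choice between them is an unbiased sample of two keys.*

*Now let the algorithm also record whether the stream is strictly increasing. No stream with a repeated key reaches the state of $1,2,3,4$. Both samples do reach the state of $2,1,3,4$. This is enough, since a correct algorithm must be correct on that ordering too. The difficulty in general is to choose the ordering of the data together with the sample.*

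### 1.1 Our Contributions

Throughout, weights are integers with total at most $N$. The given algorithm is deterministic, has $S$ bits of memory, and accepts insertions, possibly of repeated keys.

We call a data set a *stand-in* for the input if the two have orderings that lead to the same state. Our first result is that every input has an unbiased random stand-in with $O((S+\log N)\log N)$ keys (Theorem 3). At least $S$ keys can be necessary.

Our main result adds the subset guarantees of sampling. With $O(S\log^2N+k\log^6N)$ keys, the stand-in also satisfies the Chernoff bounds of a VarOpt sample of size $k$ on every subset (Theorem 4). Thus the costs of the two guarantees add rather than multiply. The size bound and the stand-in property hold in every outcome.

We then turn any algorithm that estimates a function within $\varepsilon$ into a one-pass sampler with $O(S\log^3N+k\log^9N)$ keys and error $O(\varepsilon\log N)$ (Theorem 9). Keys may repeat, and the subset guarantee refers to their aggregated weights. This gives a solution, with polylogarithmic overhead, for the unaggregated streams of [6]. Up to these factors, a function has a small deterministic streaming algorithm exactly when it can be read, always correctly, from a small unbiased stream sample.

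**Practicality.** As in [12, 18], we count only the memory kept between updates. The constructions are not computationally efficient, and we report no experiments. We obtain the tail bounds of VarOpt samples, but not their negative correlation conditions.

**Outline.** Section 3 defines stand-ins and constructs unbiased ones. Section 4 adds the subset guarantees, and Section 5 gives the stream sampler. Section 6 discusses consequences and limits. The remaining calculations are in the Appendix.

## 2. PRELIMINARIES

**Data.** A *data set* $x$ assigns a nonnegative integer weight $x_i$ to each key $i$ of a finite universe $\mathcal K$. Its keys are those of positive weight. We write $x(J)=\sum_{i\in J}x_i$ and $|x|=x(\mathcal K)$. Fix $N\ge2$ and put $L=\lfloor\log_2N\rfloor+1$. All data sets have $|x|\le N$.

A *stream* is a word over $\mathcal K$; a weighted update is a run of unit updates. An *ordering* of $x$ is a stream in which each key $i$ occurs $x_i$ times. We also view $x$ as a set $\Omega$ of $|x|$ distinct *tokens*, of which $x_i$ carry key $i$.

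**Algorithms.** A deterministic $S$-bit algorithm has at most $2^S$ states, a start state, a transition function and an output function. Both functions are arbitrary. We write $q\cdot W$ for the state reached from $q$ on the word $W$, where a token acts as its key does.

Let $F$ map nonempty data sets to a metric space. The algorithm *$\varepsilon$-estimates* $F$ if its output is within $\varepsilon$ of $F(x)$ on every ordering of every nonempty $x$. For range queries, take $F(x)=(x(R)/|x|)_R$ with the maximum norm. For relative error, use the metric $|\ln a-\ln b|$.

**Subset guarantees.** If $x$ has more than $k$ keys, its threshold $\tau_k$ is defined by $\sum_i\min\{1,x_i/\tau_k\}=k$. Otherwise set $\tau_k=0$. Let $\mathrm{tail}_k(x)$ be the weight outside the $k$ heaviest keys. When $\tau_k>0$, all these remaining keys have weight below $\tau_k$, so

$$\mathrm{tail}_k(x)\le k\tau_k. \tag{1}$$

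**Definition 1 (Reliable sample).** *A random data set $y$ is a* $k$-reliable sample *of $x$ if $\mathsf E[y]=x$ and, for every $J\subseteq\mathcal K$ with $w=x(J)>0$,*

$$\mathsf{Var}[y(J)]\le\tau_kw,\qquad \Pr[y(J)\ge v]\le e^{(v-w)/\tau_k}(w/v)^{v/\tau_k}\quad(v>w),$$

*and the same tail bound holds for $\Pr[y(J)\le v]$ when $0\le v<w$. If $\tau_k=0$ we require $y=x$.*

These are the standard bounds for a VarOpt sample of size $k$; see [6, Eq. (2)]. Unbiasedness and nonnegativity force every key of $y$ to be a key of $x$.

**Separation.** We use the following form of the separating hyperplane theorem twice. If $V$ is a finite set of vectors, and every linear functional is nonnegative on some member of $V$, then $0$ lies in the convex hull of $V$.

## 3. STAND-IN SAMPLES

### 3.1 Definition and Properties

Fix a deterministic $S$-bit algorithm.

**Definition 2 (Stand-in).** *A data set $y$ is a* stand-in *for $x$ at state $q$ if $|y|=|x|$ and there are orderings $X$ of $x$ and $Y$ of $y$ with $q\cdot X=q\cdot Y$.*

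In that case $y+z$ is a stand-in for $x+z$ for any further data $z$: append the same ordering of $z$ to both words. At the start state, one output therefore serves both data sets. If the algorithm $\varepsilon$-estimates $F$, then

$$\mathrm{dist}\big(F(x+z),F(y+z)\big)\le2\varepsilon\qquad\text{whenever }0<|x+z|\le N. \tag{2}$$

The relation need not be transitive, because two uses of it may order the middle data set differently. So we cannot remove keys one at a time, as pivot algorithms do.

**Theorem 3.** *For every data set $x$ and state $q_0$, there is a random $y$ with $\mathsf E[y]=x$ that is always a stand-in for $x$ at $q_0$ and always has at most $L(S+L)$ keys.*

**Theorem 4.** *For every data set $x$, state $q_0$ and integer $k\ge1$, there is a $k$-reliable sample of $x$ that is always a stand-in for $x$ at $q_0$ and always has $O(SL^2+kL^6)$ keys.*

### 3.2 Finding Unbiased Stand-ins

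We feed the algorithm a few tokens over and over. All along we keep a *witness*: a word of distinct tokens that would have produced the current state. Few witnesses are needed, because there are few states. A small pool therefore always contains a token that the current witness has not used.

Exchanging streams that reach the same state is a familiar device in simulations [11] and lower bounds [5, 24]. Here we use it to construct a sample.

PROOF OF THEOREM 3. Give each key an arbitrary real cost, and extend the cost $c$ additively to words and data sets. We find a stand-in $y$ with at most $L(S+L)$ keys and $c(y)\ge c(x)$. Separation, applied to the vectors $y-x$, then proves the theorem.

We build words $X$ and $Y$ in phases. They have equal length, $X$ has distinct tokens, $q_0\cdot X=q_0\cdot Y$, and $c(X)\le c(Y)$. Both are initially empty.

Suppose $r\ge1$ tokens are missing from $X$, and let $\ell=\lceil r/2\rceil$. For $0\le j\le\ell$, call $(j,q)$ *feasible* if some word of $j$ distinct missing tokens leads from $q_0\cdot X$ to $q$. Let $W(j,q)$ be such a word of least cost.

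There are fewer than $2^{S+L}$ feasible pairs with $j<\ell$, and each of their words uses less than half of the missing tokens. Draw $S+L$ missing tokens independently and uniformly. The probability that all lie in a given one of these words is less than $2^{-(S+L)}$. Hence some set $T$ of at most $S+L$ missing tokens is contained in none of them.

Start at the pair $(0,q_0\cdot X)$. From a feasible pair $(j,q)$ with $j<\ell$, choose $a\in T$ outside $W(j,q)$, append $a$ to $Y$, and move to $(j+1,q\cdot a)$. The word $W(j,q)\,a$ shows that the new pair is feasible and that

$$c\big(W(j+1,q\cdot a)\big)\le c\big(W(j,q)\big)+c(a).$$

On reaching $(\ell,q)$, append $W(\ell,q)$ to $X$. Summing the displayed inequalities shows that $c(X)\le c(Y)$ still holds. The other invariants hold by construction.

Each phase replaces $r$ by $\lfloor r/2\rfloor$. After at most $L$ phases, $X$ is an ordering of $x$, and $Y$ uses at most $L(S+L)$ different tokens. □

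## 4. SUBSET QUERIES

Theorem 3 does not control variance, since a change of witness can move much of the weight in one direction. To prevent this, we make the old and new witnesses share a random subsample. To stop the remaining errors from accumulating, we change long parts of the witness only rarely.

### 4.1 Blocks and Tables

Fix $x$ with $n=|x|\ge1$, a state $q_0$, and a subsample size $m\ge1$.

A *label* is a tuple $\zeta=(P,b,q,R)$. Here $P$ is a word of distinct tokens, $b\le n$ is a length, $q$ is a state and $R\in\Omega^m$. A word $B$ is *admissible* for $\zeta$ if it consists of $b$ distinct tokens outside $P$ and $q_0\cdot PB=q$. A *table* $t$ assigns an admissible word $t(\zeta)$ to every label that has one. Admissibility ignores $R$, but the choice made by the table may depend on it.

In Algorithm 1, the witness is a frozen prefix $X$ followed by a list of blocks. The pools $T(t,X)$ are supplied by Lemma 5.

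**Algorithm 1** STANDIN$(x,q_0,m,t)$

```
 1: X ← empty word;  Y ← empty word
 2: while r := n − |X| is positive do                       ▷ one phase
 3:     ℓ ← largest power of two that is at most ⌈r/2⌉
 4:     repeat ℓ times
 5:         a ← first token of T(t,X) that is not in the witness
 6:         append a to Y, and append the block (a) to the list
 7:         while the last two blocks have equal length do  ▷ one exchange
 8:             B ← their concatenation;  P ← the witness before B
 9:             R ← m independent uniform tokens of B
10:             replace the two blocks by t(P, |B|, q0·PB, R)
11:     move the single remaining block to the end of X
12: return the key counts y of Y
```

**Lemma 5.** *For every table, the pools can be chosen so that line 5 always succeeds. The output is then always a stand-in for $x$ at $q_0$ with at most $3L^2(S+mL)$ keys.*

PROOF. Fix $t$ and $X$. We count the witnesses that could be present at line 5, whichever unused tokens were chosen earlier in the phase.

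The number $j<\ell$ of completed steps determines the block lengths, through its binary expansion. There are at most $L-1$ blocks. A block of length one has at most $n$ possible values. A longer block equals $t(P,b,q,R)$, where $P$ is the part of the current witness before it. Indeed, $P$ cannot change while this block remains in the list. Given the earlier blocks, it therefore has at most $2^Sn^m$ possible values.

The number of witnesses is thus at most

$$n\,(2^Sn^m)^{L-1}<2^s,\qquad s=L(S+mL).$$

Each uses fewer than $r/2$ of the $r$ tokens outside $X$. As in Section 3.2, some set of at most $s$ of these tokens is contained in no witness. Fix one such set as $T(t,X)$.

The witness always has distinct tokens. It also has the same length as $Y$ and leads to the same state, since lines 6 and 10 preserve these properties. At the end it is an ordering of $x$. Finally $\ell>r/4$, so there are at most $1+\log_{4/3}n\le3L$ phases, each using one pool. □

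### 4.2 Balancing the Table

Call $(|P|,|B|)$ the *position* of an exchange. The set of positions depends only on $n$, and each occurs exactly once in a run. Write $B^{\rm in}$ for the word in line 8 and $B^{\rm out}$ for its replacement.

**Lemma 6.** *There is a distribution over tables under which, at every position, $(\zeta,B^{\rm in})$ and $(\zeta,B^{\rm out})$ have the same distribution, where $\zeta$ is the label used there.*

PROOF. For a table $t$, let $\phi_t(\zeta,B)$ be the probability that the run has an exchange with label $\zeta$ and $B^{\rm in}=B$, minus the probability that it has one with label $\zeta$ and $B^{\rm out}=B$.

Given any real function $c(\zeta,B)$, let $t(\zeta)$ minimize $c(\zeta,\cdot)$ over the admissible words. An incoming word is always admissible for its label, so

$$\langle c,\phi_t\rangle=\mathsf E\sum_{\rm exchanges}\big[c(\zeta,B^{\rm in})-c(\zeta,t(\zeta))\big]\ge0 .$$

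By separation, some convex combination of the $\phi_t$ is zero. Draw the table according to that combination. A label determines its position, so the claim follows. □

From now on the table is drawn from this distribution. Conditioned on $B^{\rm in}$, the tuple $R$ consists of independent uniform tokens of $B^{\rm in}$. By Lemma 6, conditioned on $B^{\rm out}$ alone, *the same tuple* consists of independent uniform tokens of $B^{\rm out}$. On any fixed subset, both blocks are close to their common subsample, and hence to each other.

### 4.3 Tail Bounds

Different exchanges can be strongly dependent, so we need a measure of error that adds up without independence. For nonnegative random variables $a,b$, define

$$\Delta(a,b)=\inf\Big\{u>0:\ \mathsf E\exp\big((\sqrt a-\sqrt b)^2/u^2\big)\le3\Big\}.$$

This is an Orlicz norm of $\sqrt a-\sqrt b$, so it satisfies the triangle inequality.

**Lemma 7.**

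1. *For arbitrarily dependent variables, $\Delta(\sum_ja_j,\sum_jb_j)^2\le\sum_j\Delta(a_j,b_j)^2$.*
2. *If $Z$ is binomial with parameters $m,p$, and $b>0$, then $\Delta(bZ/m,\,bp)^2\le2b/m$.*
3. *Suppose $\mathsf E[y]=x$, $|y|\le N$ always, and $\Delta(y(J),x(J))^2\le\tau_k/(56L)$ for every $J$. Then $y$ is $k$-reliable.*

The proof is in the Appendix.

**Lemma 8.** *The output of Algorithm 1 satisfies $\mathsf E[y]=x$, and $\Delta(y(J),x(J))^2\le8L^2|x|/m$ for every $J$.*

PROOF. Identify words with their key counts. Line 6 adds the same token to $Y$ and to the witness, and the final witness is $x$. Hence

$$y-x=\sum_{\rm exchanges}(B^{\rm in}-B^{\rm out}).$$

Every term has mean zero by Lemma 6.

Consider an exchange of length $b$, and let $Z$ count the entries of $R$ with key in $J$. Conditioned on $B^{\rm in}$, it is binomial with parameters $m$ and $B^{\rm in}(J)/b$. Apply Lemma 7(2) and average the exponential moment over $B^{\rm in}$. This gives $\Delta(bZ/m,B^{\rm in}(J))^2\le2b/m$. By Lemma 6 the same holds for $B^{\rm out}$. Therefore

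$$\Delta\big(B^{\rm in}(J),B^{\rm out}(J)\big)^2\le8b/m. \tag{3}$$

Let $V_0=y(J)$. For $1\le h<L$, obtain $V_h$ from $V_{h-1}$ by adding $B^{\rm out}(J)-B^{\rm in}(J)$ for all exchanges of length $2^h$. Then $V_{L-1}=x(J)$.

Each incoming word of length $2^h$ joins two blocks produced at length $2^{h-1}$. So $V_{h-1}$ is the weight in $J$ of these incoming words, plus that of the final blocks of phases shorter than $2^h$. The same description holds for $V_h$ with the outgoing words.

The exchanges of length $2^h$ have total length at most $|x|$. Lemma 7(1) and (3) now give $\Delta(V_{h-1},V_h)^2\le8|x|/m$. The triangle inequality over $h$ finishes the proof. □

PROOF OF THEOREM 4. If $x$ has at most $k$ keys, take $y=x$. Otherwise keep its $k$ heaviest keys exactly, and apply Algorithm 1 to the rest with $m=448kL^3$. By Lemma 5, the result is a stand-in with at most $k+3L^2(S+mL)$ keys. By (1), Lemma 8 and Lemma 7(1),

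$$\Delta(y(J),x(J))^2\le8L^2k\tau_k/m=\tau_k/(56L).$$

Apply Lemma 7(3). □

## 5. STREAM SAMPLING

Algorithm 2 applies the reduction of Section 4 in the merge-and-reduce pattern of Bentley and Saxe [3], with two additions.

First, each level carries its own state of the given algorithm from one reduction to the next. For a nonlinear function, separate reductions could each cost $2\varepsilon$. With the carried state, all reductions at one level form a single stand-in and cost $2\varepsilon$ together.

Second, a Misra–Gries buffer [21] absorbs repetitions of heavy keys. By its residual error guarantee [4], the weight that passes through it is controlled by the aggregated threshold $\tau_k$.

**Algorithm 2** STREAMSTANDIN$(k)$

```
 1: m ← 896·k·L^5;  C ← 0;  all levels are empty
 2: q_1, …, q_{L−1} ← start state
 3: for each arriving key i do
 4:     C_i ← C_i + 1
 5:     if C has 2k+1 keys then
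 6:         for each key of C do
 7:             move one unit of it from C to level 0, as a new data set
 8:             while some level h−1 holds two data sets do
 9:                 remove them, and let u be their sum
10:                 u' ← STANDIN(u, q_h, m, t), with t drawn by Lemma 6
11:                 q_h ← the state reached by both words in that call
12:                 put u' in level h
13:     the current sample y is C plus the data sets in all levels
```

**Theorem 9.** *Suppose a deterministic $S$-bit algorithm $\varepsilon$-estimates $F$. Algorithm 2 stores $O(SL^3+kL^9)$ weighted keys and fewer than $L$ states. After any fixed nonempty stream with aggregated weights $x$, $|x|\le N$, its sample $y$ is a $k$-reliable sample of $x$. In every outcome, $|y|=|x|$ and*

$$\mathrm{dist}\big(F(y),F(x)\big)\le2\varepsilon L .$$

The proof is in the Appendix. If the original algorithm uses space polynomial in $1/\varepsilon$, then running it with accuracy $\varepsilon/(2L)$ restores the error $\varepsilon$ at a further polylogarithmic cost.

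The converse is immediate. Suppose a sampler is accurate in every outcome. Fixing each of its random transitions to one outcome of positive probability gives a deterministic algorithm with the same accuracy and memory. A weighted key occupies $O(\log(N|\mathcal K|))$ bits. So the two models are equivalent up to factors polynomial in $\log(N|\mathcal K|)$ in space and $O(\log N)$ in error.

## 6. CONSEQUENCES AND LIMITS

### 6.1 Range Queries

For range sums, the competing summary need not be deterministic or computable in a stream.

**Corollary 10.** *Let $\mathcal R$ be a family of at least two subsets of $\mathcal K$. Suppose that for each $n\le N$, data sets of weight $n$ have a randomized encoding in $\beta\ge1$ bits, from which each $x(R)$ can be estimated within $\varepsilon n$ with probability at least $2/3$. The encoder may be offline and may share random bits with the decoder. Then one can maintain, in one pass, a $k$-reliable sample with $O(\beta L^4\log|\mathcal R|+kL^9)$ keys that always satisfies*

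$$|y(R)-x(R)|\le4\varepsilon L^2|x|\qquad\text{for all }R\in\mathcal R.$$

The proof is in the Appendix. For example, axis-parallel boxes in fixed dimension have $\varepsilon$-approximations of size $\varepsilon^{-1}\mathrm{polylog}(1/\varepsilon)$ [19]. Hierarchies can be linearized, so this covers the product structures of [6]. In fixed dimension, a $k$-reliable sample of $k\,\mathrm{polylog}(N|\mathcal K|)$ keys then has error at most $|x|/k$ on every box.

### 6.2 Order-Independent Sketches

Suppose the state of an $S$-bit sketch depends only on the data set. Let $F(x)$ be that state and take $\varepsilon=0$. Theorem 9 maintains a reliable sample whose sketch *equals* the sketch of the data at all times. This holds for each fixed choice of hash functions, so it also applies to randomized sketches of this type. The hash functions are stored separately.

### 6.3 Lower Bounds

By Theorem 3 and (2), a lower bound on the size of weighted coresets is a lower bound for all deterministic streaming algorithms.

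**Corollary 11.** *Fix a nonempty $x$. Suppose that for every $y$ of weight $|x|$ on at most $s$ keys of $x$, there is a $z$ with $|x+z|\le N$ and $\mathrm{dist}(F(x+z),F(y+z))>2\varepsilon$. Then every deterministic algorithm that $\varepsilon$-estimates $F$ uses more than $s/L-L$ bits.*

In the same way, Theorem 3 shows that more than $s/L-L$ bits are needed to tell permutations of $\{1,\dots,N\}$ from streams of length $N$ with at most $s<N/2$ keys. Cutting the stream once between two parties cannot show this, because the longer piece reveals the answer. Chakrabarti and Kale [5] obtained bounds of this type for frequency moments through multi-party communication.

### 6.4 Limits

Linear dependence on $S$ is necessary. If the algorithm records which of $S$ designated keys have appeared, a stand-in must contain all that did.

For general $F$, determinism is necessary as well. The number of distinct keys has a randomized constant-factor estimate in logarithmic space [13], but it is not preserved by any data set with few keys.

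Finally, the algorithm must be correct when keys repeat. For graph streams, this means correctness on multigraphs.

## 7. CONCLUDING REMARKS

For space, and up to logarithmic factors, a deterministic insertion-only summary has no advantage over a sample. Its guarantee can be carried by weighted keys from the input, and the same keys can give unbiased, concentrated answers to every subset query.

Two questions remain. The offline sample only doubles the error, while the one-pass sampler multiplies it by $O(\log N)$. This loss matters for problems that admit only constant-factor approximations, and we do not know whether it is necessary. It would also be useful to identify broad classes of algorithms whose stand-ins can be found quickly. An efficient method for all algorithms is unlikely, since exhibiting the two orderings amounts to finding a collision in an arbitrary iterated hash function [20, 22].

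## APPENDIX

## A. OMITTED PROOFS

### Proof of Lemma 7

*Part 1.* The triangle inequality in Euclidean space gives

$$\Big(\sqrt{\textstyle\sum_ja_j}-\sqrt{\textstyle\sum_jb_j}\Big)^2\le\sum_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2.$$

Take $u_j>\Delta(a_j,b_j)$ and $u^2=\sum_ju_j^2$. The right side divided by $u^2$ is a convex combination of the quantities $(\sqrt{a_j}-\sqrt{b_j})^2/u_j^2$. By convexity, its exponential has mean at most 3. Now let each $u_j$ decrease to $\Delta(a_j,b_j)$.

*Part 2.* Write $g(v,w)=v\ln(v/w)-v+w$, with $0\ln0=0$. Applying $\ln u\le u-1$ to $u=\sqrt{w/v}$ and to $u=v/w$ gives

$$(\sqrt v-\sqrt w)^2\le g(v,w)\le(v-w)^2/w. \tag{4}$$

The case $p=0$ is trivial. Otherwise, the Chernoff bound says that the tail of $Z/m$ beyond $v$, on either side of $p$, has probability at most $e^{-mg(v,p)}$. By (4), the variable $G=m(\sqrt{Z/m}-\sqrt p)^2$ satisfies $\Pr[G\ge\lambda]\le2e^{-\lambda}$. Hence

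$$\mathsf E[e^{G/2}]\le1+\int_0^\infty e^{-\lambda/2}\,d\lambda=3,$$

which is the claim.

*Part 3.* If $\tau_k=0$, then $y=x$. Otherwise put

$$V=y(J),\qquad w=x(J)\ge1,\qquad H=(\sqrt V-\sqrt w)^2,\qquad \sigma=\tau_k/(56L).$$

Markov's inequality gives $\Pr[H\ge\lambda\sigma]\le3e^{-\lambda}$. Integrating, $\mathsf E[H\,\mathbf 1_{H>L\sigma}]\le3\sigma(L+1)e^{-L}$.

We have $(V-w)^2\le2H(V+w)$, as well as $\mathsf E[V]=w$ and $V+w\le2N<2e^L$. Splitting at $H=L\sigma$ gives

$$\mathsf{Var}[V]\le4L\sigma w+12\sigma(L+1)\le28L\sigma w=\tau_kw/2. \tag{5}$$

For the tails we may assume $v\le N$. Put $\eta=g(v,w)/\tau_k$, so that the required bound is $e^{-\eta}$.

If $\eta\le1$, Cantelli's inequality together with (4) and (5) bounds the tail by

$$\frac1{1+2(v-w)^2/(\tau_kw)}\le\frac1{1+2\eta}\le e^{-\eta}.$$

If $\eta>1$, we use $g(v,w)\le9L(\sqrt v-\sqrt w)^2$. For $v\le4w$, this follows from (4). For $v>4w$, it follows from $g(v,w)\le v\ln N$ and $(\sqrt v-\sqrt w)^2\ge v/4$. On the tail event we therefore have

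$$H\ge(\sqrt v-\sqrt w)^2\ge\eta\tau_k/(9L)\ge6\eta\sigma .$$

The probability of this is at most $3e^{-6\eta}\le e^{-\eta}$. □

### Proof of Theorem 9

*Size.* A data set at level $h$ has weight $2^h$, so only levels $0,\dots,L-1$ are used. Between updates, each level holds at most one data set. By Lemma 5, that data set has at most $3L^2(S+mL)$ keys. The buffer $C$ has at most $2k$ keys. The total is $O(SL^3+kL^9)$.

*Accuracy on $F$.* For $1\le h<L$, let $I_h$ and $O_h$ be the sums of the inputs and of the outputs of all reductions into level $h$ so far. Let $z_h$ be $C$ plus the data sets now held at levels below $h$. Define $x^0=x$ and $x^h=O_h+z_h$.

Every data set that entered level $h-1$ is either still there or counted in $I_h$. Hence

$$x^{h-1}=I_h+z_h,\qquad x^{L-1}=y.$$

Each reduction into level $h$ starts at the state where the previous one ended. Concatenating their words gives orderings of $I_h$ and of $O_h$ that both lead from the start state to $q_h$. So $O_h$ is a stand-in for $I_h$ at the start state. By (2), $\mathrm{dist}(F(x^{h-1}),F(x^h))\le2\varepsilon$. Summing over $h$ gives the error bound, and total weight is preserved at every step.

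*Subset guarantees.* Each reduction is unbiased given the past, so $\mathsf E[y]=x$.

Each execution of the loop in line 6 removes $2k+1$ units from $C$. At least $k+1$ of them belong to keys outside the $k$ heaviest keys of $x$. The total weight that leaves $C$ is therefore at most $2\,\mathrm{tail}_k(x)$, which is at most $2k\tau_k$ by (1).

The number and the weights of the reductions depend only on the stream. The exponential moment bound of Lemma 8 holds for each reduction given the past, and hence also unconditionally. The reductions into one level have total weight at most $2k\tau_k$. Lemma 7(1) gives

$$\Delta\big(x^{h-1}(J),x^h(J)\big)^2\le16L^2k\tau_k/m.$$

By the triangle inequality,

$$\Delta\big(x(J),y(J)\big)^2\le16L^4k\tau_k/m=\tau_k/(56L).$$

Lemma 7(3) completes the proof. □

### Proof of Corollary 10

Measure the distance between two data sets by their largest difference on a range. For each $n\le N$, choose a maximal family $\mathcal N_n$ of data sets of weight $n$ with pairwise distances greater than $2\varepsilon n$. Every data set of weight $n$ is within $2\varepsilon n$ of a member.

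Take $O(\log|\mathcal R|)$ independent encodings and use median estimates. With probability at least $1/2$, all ranges are then answered within $\varepsilon n$. So some fixed choice of the random bits succeeds for at least half of $\mathcal N_n$. Two successful members cannot have the same encoding. Therefore $\log|\mathcal N_n|=O(\beta\log|\mathcal R|)$.

Now define a deterministic streaming algorithm that holds at most one member of $\mathcal N_{2^h}$ at each level $h<L$. It rounds each arriving key to a nearest member of $\mathcal N_1$. When a level has two members, it adds them and rounds the sum to a nearest member at the next level.

This algorithm uses $O(\beta L\log|\mathcal R|)$ bits, and its occupied levels determine $|x|$. The roundings into one level contribute error at most $2\varepsilon|x|$ on each range. It therefore $(2\varepsilon L)$-estimates $F(x)=(x(R)/|x|)_{R\in\mathcal R}$. Apply Theorem 9. □
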